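# On the sharp moment threshold and tail bounds of doubly stochastic block gradient descent for linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly stochastic block gradient descent (DSBGD) uses one random equation to update one random block of the unknown. Xia and Zhou analyzed it as a regularization method in mean square, and bounded the probability of late termination under the discrepancy principle by a power of the noise level $\delta$. We determine how far these probabilistic guarantees can be strengthened.

For the constant stepsize $c_0/L$, where $0<c_0<2$ and $L$ is the largest squared norm of a row block, the critical moment is $4/c_0$. With exact data, the error ever grows by a factor $t>1$ with probability at most $t^{-4/c_0}$, and this bound is best possible for every $t$. For compact injective operators and $p\le 4/c_0$, DSBGD is regularizing in the $p$th mean under *a priori* stopping and, if $c_0<2(1-1/\tau)$, under the discrepancy principle with parameter $\tau$. For every $p>4/c_0$ we construct counterexamples to both statements.

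For stepsizes decaying like $k^{-\alpha}$, $0<\alpha<1$, and any $s>2/(1-\alpha)$, the discrepancy principle needs more than $\delta^{-s}$ iterations with probability at most $\exp(-c|\ln\delta|^{1/(1-\alpha)})$ for small $\delta$. An example shows that this is sharp up to the constant $c$.

## 1 Introduction

This paper concerns the probability of large errors in a stochastic solver for the linear ill-posed equation
$$Ax=y^\dagger,\qquad Ax=(A_1x,\dots,A_{n_y}x).$$
Here $X=X_1\times\dots\times X_{n_x}$ and $Y=Y_1\times\dots\times Y_{n_y}$ are real Hilbert spaces, the operators $A_i:X\to Y_i$ are bounded, and $L=\max_i\|A_i\|^2>0$. The data are $y^\delta=y^\dagger+\xi$ with $\|\xi\|\le\delta$. The target $x^\dagger$ is the solution closest to the initial guess $x_1$.

Let $D_j$ be the orthogonal projection onto $X_j$. Starting from $x_1^\delta=x_1$, DSBGD draws independent uniform indices $i_k$ and $j_k$ and sets
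$$x_{k+1}^\delta=x_k^\delta-\mu_kL^{-1}D_{j_k}A_{i_k}^*(A_{i_k}x_k^\delta-y_{i_k}^\delta),\qquad \mu_k=c_0k^{-\alpha}.\tag{1.1}$$
We always assume $0<c_0<2$ and $0\le\alpha<1$. The case $n_x=1$ is stochastic gradient descent (SGD), and $n_y=1$ is randomized block coordinate descent (RBCD). The iteration is stopped either at a deterministic index $k(\delta)$ or by the discrepancy principle
$$k_*=\min\{k\ge1:\ \|Ax_k^\delta-y^\delta\|\le\tau\delta\},\qquad\tau>1.\tag{1.2}$$

For matrices, such iterations were studied by Razaviyayn et al. [18] and by Du and Sun [6]. Following the analysis of RBCD by Jin and Liu [14], Xia and Zhou [19] treated (1.1) as a regularization method. Their error bounds are in mean square. Their termination theorem assumes $0<\alpha<2/3$ and $c_0\le\alpha/2$, and states that $k_*$ exceeds $C\delta^{-4/(2-3\alpha)}$ with probability $O(\delta^{2\alpha/(2-3\alpha)})$. For SGD, the discrepancy principle was analyzed in [11], and rates under discrepancy-type rules were obtained recently in [12, 13].

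Xia and Zhou point out that sampling the equations destroys the monotonicity of the residual. With exact data, SGD decreases the error on every path, and RBCD decreases the residual on every path. DSBGD need not do either. One may therefore ask whether the restriction to second moments and polynomial failure probabilities comes from the proofs or from the method. We give three answers.

- For constant stepsizes and exact data, the worst-case probability that the error ever grows by a factor $t$ is exactly $t^{-4/c_0}$ (Theorem 2.1).
- For constant stepsizes, DSBGD regularizes all compact injective problems in the $p$th mean if and only if $pc_0\le4$. This holds for *a priori* stopping, and for (1.2) when $c_0<2(1-1/\tau)$. Above the threshold, the iterate returned by (1.2) can have an infinite $p$th moment at every small noise level (Theorems 2.2 and 2.3).
- For decaying stepsizes, the failure probability in [19] improves to $\exp(-c|\ln\delta|^{1/(1-\alpha)})$, and the power of the logarithm cannot be raised in general (Theorem 2.4).

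Heavy tails of random linear recursions go back to Kesten [16]; see [9] for SGD. The closest work on this aspect is by Durmus et al. [7]. They showed that linear stochastic approximation with a fixed stepsize may have only finitely many moments, and that a stepsize of order $1/p$ suffices for the $p$th moment. Their admissible stepsize tends to zero with the smallest eigenvalue of the mean matrix, so it does not apply to ill-posed problems. Higher moments of the randomized Kaczmarz and Gauss–Seidel methods are studied in [1]. To our knowledge, an exact threshold independent of dimension and conditioning is new, as are the lower bounds under the discrepancy principle.

Section 2 states the results. Section 3 proves the upper bounds, Section 4 constructs the examples, and Appendix A contains three standard inequalities.

We write $x_k$ for the exact-data iterate, and put
$$e_k=x_k-x^\dagger,\qquad e_k^\delta=x_k^\delta-x^\dagger,\qquad r_k^\delta=Ax_k^\delta-y^\delta,\qquad n=n_xn_y.$$
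The indices drawn before step $k$ generate $\mathcal F_k$, and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $k$ or $\delta$.

## 2 Main results and discussions

Put
$$p_*=4/c_0>2,\qquad \gamma=1/(1-\alpha).$$
The first result needs no condition on $A$.

**Theorem 2.1 (Sharp maximal inequality).** *Let $\alpha=0$ and $e_1\ne0$. For every $t>1$,*
$$\mathbb P\Big(\sup_k\|e_k\|\ge t\|e_1\|\Big)\le t^{-p_*}.$$
*For each $t>1$, the supremum of the left side over all invertible $2\times2$ matrices with scalar blocks and all initial errors equals $t^{-p_*}$.*

For example, $c_0=1$ gives the exponent $4$. Both kinds of sampling are needed for this effect: for SGD and RBCD, $\sup_k\|e_k\|$ has moments of all orders (Remark 3.1).

For convergence to $x^\dagger$ we use one of the following conditions.

**Assumption 2.1.**

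(i) For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\|AD_jx\|\le\varepsilon\|x\|+C_\varepsilon\|Ax\|$ for all $j$ and $x$.

(ii) There is $C$ such that $\|AD_jx\|\le C\|Ax\|$ for all $j$ and $x$.

**Remark 2.1.** Condition (ii) is the operator condition under which [19] obtains rates, and it implies (i). Every compact injective $A$ also satisfies (i). Otherwise there are $j$, $\varepsilon$ and unit vectors $f_m$ with $\|AD_jf_m\|>\varepsilon+m\|Af_m\|$. Then $Af_m\to0$, so $f_m\rightharpoonup0$ by injectivity, and $AD_jf_m\to0$ by compactness. This is a contradiction.

Some condition is needed even in mean square. For $A=(1\ \ 1)$ with scalar blocks and $e_1\neq0$, the null space component of $e_k$ is a nonconstant martingale, so $\|e_k\|_2\not\to0$; compare [17]. The convergence proof in [19] uses uniqueness of the solution at this point.

**Theorem 2.2 (Regularization up to the threshold).** *Let $\alpha=0$ and let Assumption 2.1(i) hold. The constants below may depend on $A$.*

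*(a) If $k(\delta)\to\infty$ and $\delta^2k(\delta)\to0$ as $\delta\to0$, then $\|e^\delta_{k(\delta)}\|_{p_*}\to0$.*

*(b) If $c_0<2(1-1/\tau)$, then $\|k_*-1\|_{p_*/2}\le C\|e_1\|^2\delta^{-2}$, and $\|e^\delta_{k_*}\|_{p_*}\to0$ as $\delta\to0$.*

*(c) If Assumption 2.1(ii) holds and $x^\dagger-x_1=(A^*A)^\nu w$ with $0<\nu\le\frac12$, then*
$$\|e_k^\delta\|_{p_*}\le C\big(k^{-\nu}\|w\|+\sqrt k\,\delta\big).$$
*If also $c_0<2(1-1/\tau)$, then $\|e_{k_*}^\delta\|_{p_*}=O(\delta^{2\nu/(1+2\nu)})$.*

The condition on $c_0$ in (b) is the one used for monotonicity in [19, Proposition 3.2]. That paper does not establish convergence of the iterate stopped by (1.2), and its rates exclude constant stepsizes.

In each of the following examples, $A$ is compact and injective, $n_x=n_y=2$, and $e_1$ is a unit eigenvector of $A^*A$. In particular, the source condition holds for every $\nu>0$.

**Theorem 2.3 (Failure above the threshold).** *Let $\alpha=0$ and $p>p_*$.*

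*(a) There is an example satisfying Assumption 2.1(ii), and $\kappa>0$, such that $\mathbb E\|e_k\|^p\ge(1+\kappa)^{k-1}$ for all $k$. For any $k$ and $\xi$, the same bound holds for $e_k^\delta$ with at least one of the data $y^\dagger\pm\xi$.*

*(b) There is an example with the following property. For every $\tau>1$ there are $\delta_0,N_0>0$ such that, for each $0<\delta\le\delta_0$ and some noise with $\|\xi\|=\delta$, the index $k_*$ is almost surely finite, but*
$$\mathbb P(k_*>N)\ge N^{-p/2}\quad\text{for all integers }N\ge N_0,\qquad \mathbb E\,k_*^{p/2}=\mathbb E\|e_{k_*}^\delta\|^p=\infty.$$

With decaying stepsizes, $k_*$ has moments of all orders. Its tail can still be heavier than every stretched exponential.

**Theorem 2.4 (Termination with decaying stepsizes).** *Let $0<\alpha<1$ and $\tau>1$.*

*(a) There are $c,C>0$, depending only on $n_x,n_y,c_0,\alpha,\tau$, such that for every $A$, every $\delta>0$ and all $t\ge1$,*
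$$\mathbb P\Big(k_*^{1-\alpha}>t\,\big(1+L\|e_1\|^2\delta^{-2}\big)\Big)\le C\exp\big(-c(\ln t)^\gamma\big).$$

*(b) There are an example and $\delta_0,N_0,C>0$ such that, for each $0<\delta\le\delta_0$ and some noise with $\|\xi\|=\delta$,*
$$\mathbb P(k_*>N)\ge\exp\big(-C(\ln N)^\gamma\big)\quad\text{for all integers }N\ge N_0.$$

**Corollary 2.1.** *Let $0<\alpha<1$ and $s>2\gamma$. For every fixed problem and all small $\delta$,*
$$\mathbb P(k_*>\delta^{-s})\le\exp(-c|\ln\delta|^\gamma).$$
*For the example and noise of Theorem 2.4(b), this probability is at least $\exp(-C|\ln\delta|^\gamma)$ for all small $\delta$.*

The corollary covers the exponent $s=4/(2-3\alpha)$ of [19, Theorem 2.2]. It needs neither $\alpha<2/3$ nor $c_0\le\alpha/2$.

**Remark 2.2.** Sharpness refers to the worst case over operators, and a particular operator may have much lighter tails. The example in Theorem 2.3(b) does not satisfy Assumption 2.1(ii). We therefore do not claim that $p_*$ is optimal in the last assertion of Theorem 2.2(c).

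## 3 Regularizing property and convergence rates

In this section we divide $A$, the data and $\delta$ by $\sqrt L$, so that $L=1$. A step of size $\mu$ maps an error $e$ with residual $r=Ae-\xi$ to $e_+=e-\mu D_jA_i^*r_i$. Expanding the square and averaging over $(i,j)$ gives, as in [19],
$$\mathbb E\|e_+\|^2\le\|e\|^2-\frac{\mu}{n}\Big((2-\mu)\|r\|^2-2\delta\|r\|\Big).\tag{3.1}$$

### 3.1 One-step estimates

The key observation reduces any number of blocks to two points on the real line.

**Lemma 3.1.** *Let $p\ge2$, $e,g\in X$, $a=\|e-g/2\|$ and $b=\|g\|/2$. Then*
$$\sum_{j=1}^{n_x}\big(\|e-D_jg\|^p-\|e\|^p\big)\le(a+b)^p+|a-b|^p-2\|e\|^p.$$

*Proof.* Put
$$t_j=\|e-D_jg\|^2-\|e\|^2=-2\langle D_j(e-g/2),D_jg\rangle,\qquad\lambda_\pm=(a\pm b)^2-\|e\|^2.$$
The parallelogram law and the Cauchy–Schwarz inequality give
$$\sum_jt_j=\|e-g\|^2-\|e\|^2=\lambda_++\lambda_-,\qquad\sum_j|t_j|\le4ab=\lambda_+-\lambda_-.$$
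Let $t_+$ and $t_-$ be the sums of the positive and of the negative $t_j$. Then $t_++t_-=\lambda_++\lambda_-$ and $\lambda_-\le t_-\le t_+\le\lambda_+$.

The function $\phi(t)=(\|e\|^2+t)^{p/2}-\|e\|^p$ is convex on $[-\|e\|^2,\infty)$ and vanishes at $0$. Thus $\phi(t_j)\le(t_j/t_\pm)\phi(t_\pm)$ when $\pm t_j>0$. Summing and using convexity again,
$$\sum_j\phi(t_j)\le\phi(t_+)+\phi(t_-)\le\phi(\lambda_+)+\phi(\lambda_-).\qquad\square$$

*Proof of the upper bound in Theorem 2.1.* We use the two-point inequality of Bonami and Beckner [2, 3],
$$(a+b)^p+|a-b|^p\le2\big(a^2+(p-1)b^2\big)^{p/2},\tag{3.2}$$
which is strict for $p>2$ and $b>0$ (Lemma A.1). Fix $i$ and take $g=c_0A_i^*A_ie$. Then $\|g\|^2\le c_0\langle e,g\rangle$, so
$$a^2+(p_*-1)b^2=\|e\|^2-\langle e,g\rangle+\tfrac{p_*}4\|g\|^2\le\|e\|^2.\tag{3.3}$$
By Lemma 3.1 and (3.2), $\|e_k\|^{p_*}$ is a nonnegative supermartingale. The maximal inequality for such processes gives the bound. $\square$

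Under Assumption 2.1(i), each fixed operator allows a slightly larger exponent. This is why Theorem 2.2 includes the endpoint.

**Lemma 3.2.** *Let Assumption 2.1(i) hold and $\mu=c_0<2(1-1/\tau)$. There are $p_1>p_*$ and $c,C>0$ such that, for all $p\in[p_*,p_1]$, $e\in X$ and $\|\xi\|\le\delta$,*
$$\mathbb E\|e_+\|^p\le\|e\|^p-c\|e\|^{p-2}\|Ae\|^2\qquad\text{if }\delta=0,\tag{3.4}$$
$$\mathbb E\|e_+\|^p\le\|e\|^p+C\delta^2\|e\|^{p-2}+C\delta^p,\tag{3.5}$$
$$\mathbb E\|e_+\|^p\le\|e\|^p+C\delta^p\qquad\text{if }\|r\|>\tau\delta.\tag{3.6}$$

*Proof.* Write $2-c_0=2/\tau+2\theta$ with $\theta>0$, and restrict to $p\le p_*+1$. First let $\|e\|=1$.

*Case 1: $\|Ae\|\le\omega$ and $\delta\le\omega$, with $\omega$ to be chosen.* The increment $t=\|e_+\|^2-1$ satisfies
$$|t|\le4\big(\|AD_je\|+\|r\|\big)\|r\|.$$
By Assumption 2.1(i), the bracket tends to zero uniformly as $\omega\to0$. Also $(1+t)^{p/2}\le1+pt/2+Ct^2$ for $|t|\le1/2$. By (3.1), we can therefore fix $\omega>0$ such that
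$$\mathbb E\|e_+\|^p\le1-\frac{pc_0}{2n}\Big((2/\tau+\theta)\|r\|^2-2\delta\|r\|\Big).$$
This implies all three estimates.

*Case 2: $\|Ae\|\ge\omega$.* Suppose first that $\xi=0$ and $p=p_*$. For some $i$, the vector $g=c_0A_i^*A_ie$ has
$$\|g\|\ge\langle e,g\rangle\ge c_0\omega^2/n_y=:2b_0.$$
On the compact set $\{a\ge0,\ b\ge b_0,\ a^2+(p_*-1)b^2\le1\}$, the left side of (3.2) has a maximum strictly below $2$. By (3.3), the other rows contribute nonpositive mean increments. Lemma 3.1 thus gives $\mathbb E\|e_+\|^{p_*}\le1-2\kappa_0$, with $\kappa_0>0$ independent of $e$.

The quantity $\mathbb E\|e_+\|^p$ is continuous in $(p,\xi)$, uniformly over unit vectors $e$. Hence there are $p_1>p_*$ and $\omega'\in(0,\omega]$ such that $\mathbb E\|e_+\|^p\le1-\kappa_0$ for $p\in[p_*,p_1]$ and $\delta\le\omega'$. Since $\|Ae\|^2\le n_y$, the three estimates follow again.

By homogeneity, these two cases settle $\delta\le\omega'\|e\|$. In the remaining case $\|e_+\|\le C\delta$, and (3.5) and (3.6) are immediate. $\square$

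In the next lemma we allow $\delta=0$ and $k_*=\infty$. For $\delta=0$ the iterates are constant after $k_*$, so stopping has no effect.

**Lemma 3.3.** *Let $\alpha=0$ and assume the hypotheses of Lemma 3.2. For a sufficiently large constant $M$, put $U_p(e)=\|e\|^p+M\delta^{p-2}\|e\|^2$. Then $\|e^\delta_{k\wedge k_*}\|^2$ and $U_p(e^\delta_{k\wedge k_*})$, $p\in[p_*,p_1]$, are supermartingales. Moreover,*
$$\sup_k\|e^\delta_{k\wedge k_*}\|_{p_1}\le C\|e_1\|,\qquad\Big\|\sum_{k<k_*}\|r_k^\delta\|^2\Big\|_{p_*/2}\le C\|e_1\|^2.\tag{3.7}$$

*Proof.* For $k<k_*$, (3.1) shows that the squared error decreases in conditional mean by at least $c\|r_k^\delta\|^2\ge c\delta^2$. Together with (3.6), this proves the supermartingale properties.

If $k_*=1$, then (3.7) is trivial. Otherwise $(\tau-1)\delta\le\|Ae_1\|$, so $U_{p_1}(e_1)\le C\|e_1\|^{p_1}$. This gives the first bound.

By the maximal inequality, $Z=\sup_k\|e^\delta_{k\wedge k_*}\|^2$ satisfies $\mathbb P(Z\ge t\|e_1\|^2)\le Ct^{-p_1/2}$. As $p_1>p_*$, it follows that $\|Z\|_{p_*/2}\le C\|e_1\|^2$. Finally,
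$$\mathbb E\Big[\sum_{k\le l<k_*}\|r_l^\delta\|^2\,\Big|\,\mathcal F_k\Big]\le C\|e^\delta_{k\wedge k_*}\|^2\le C\,\mathbb E[Z\mid\mathcal F_k],$$
and Lemma A.2 gives the second bound. $\square$

### 3.2 Regularizing property

*Proof of Theorem 2.2(a).* Choose $\tau$ so large that $c_0<2(1-1/\tau)$. Assumption 2.1(i) implies that every $D_j$ preserves $\mathcal N(A)$, and hence also $\mathcal N(A)^\perp$. Therefore $e_k\in\mathcal N(A)^\perp$.

The operator $P=I-c_0n^{-1}A^*A$ has spectrum in $(-1,1]$, so $P^k\to0$ strongly on $\mathcal N(A)^\perp$. The vectors $\chi_l=e_{l+1}-Pe_l$ are martingale differences with $\mathbb E\|\chi_l\|^2\le c_0^2\,\mathbb E\|Ae_l\|^2$, which is summable by (3.1). For $k>m$, orthogonality gives
$$\mathbb E\|e_k\|^2\le\mathbb E\|P^{k-m}e_m\|^2+\sum_{l\ge m}\mathbb E\|\chi_l\|^2.$$
Letting $k\to\infty$ and then $m\to\infty$ yields $\|e_k\|_2\to0$. Since $\|e_k\|_{p_1}$ is bounded, Hölder's inequality gives $\|e_k\|_{p_*}\to0$.

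The difference $\Delta_k=x_k^\delta-x_k$ obeys the same recursion as $e_k^\delta$, with $\Delta_1=0$. By (3.5) with $p=p_*$ and Jensen's inequality,
$$\|\Delta_{k+1}\|_p^p\le\|\Delta_k\|_p^p+C\delta^2\|\Delta_k\|_p^{p-2}+C\delta^p\le\big(\|\Delta_k\|_p^2+C'\delta^2\big)^{p/2}.$$
Hence
$$\|x_k^\delta-x_k\|_{p_*}\le C\sqrt k\,\delta,\tag{3.8}$$
and the triangle inequality proves the assertion. $\square$

*Proof of Theorem 2.2(b).* Each term of the sum in (3.7) exceeds $\tau^2\delta^2$, which gives the bound on $k_*$.

For convergence we adapt the usual monotonicity argument [10]. For fixed $m$, Lemma 3.3 and Fatou's lemma give $\|e^\delta_{k_*}\|_2\le\|e^\delta_{m\wedge k_*}\|_2$. Consider one of the finitely many index paths up to time $m$. On it, $e_l^\delta\to e_l$ for all $l\le m$. For small $\delta$, the equality $k_*=l<m$ is possible only if $Ae_l=0$, and in that case $e_l=e_m$. Therefore
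$$\limsup_{\delta\to0}\|e^\delta_{k_*}\|_2\le\|e_m\|_2.$$
The right side tends to zero as $m\to\infty$. By (3.7) and Fatou's lemma, $\|e^\delta_{k_*}\|_{p_1}$ is bounded, so the convergence also holds in $L^{p_*}$. $\square$

### 3.3 Convergence rates

We follow the error through a dual variable, as is done for stochastic mirror descent in [13, 15].

*Proof of Theorem 2.2(c).* Let $p=p_*$. For the first assertion, choose $\tau$ so large that Lemmas 3.2 and 3.3 apply. By Assumption 2.1(ii) and Douglas' lemma [5], there are bounded operators $T_j:Y\to\mathcal N(A^*)^\perp$ with $D_jA^*=A^*T_j$. Note that $\sum_jT_jy-y\in\mathcal N(A^*)$ for every $y$.

*Step 1: the dual sequence.* Take any splitting $e_1=e'+A^*z_1$ with $z_1\in\mathcal N(A^*)^\perp$. Let $Q_i$ be the projection onto $Y_i$ and set
$$z_{k+1}=z_k-c_0T_{j_k}Q_{i_k}r_k^\delta.$$
Then $e_k^\delta=e'+A^*z_k$, $z_k\in\mathcal N(A^*)^\perp$ and $r_k^\delta=AA^*z_k+Ae'-\xi$. Consequently,
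$$\big\langle z_k,\mathbb E[z_{k+1}-z_k\mid\mathcal F_k]\big\rangle=-\frac{c_0}n\langle z_k,r_k^\delta\rangle\le2\big(\|Ae'\|+\delta\big)\|z_k\|.$$
Lemma A.3 and (3.7) give, for every $m$,
$$\Big\|\max_{k\le m\wedge k_*}\|z_k\|\Big\|_p\le C\Big(\|z_1\|+\|e_1\|+m\big(\|Ae'\|+\delta\big)\Big).\tag{3.9}$$

*Step 2: exact data and $e'=0$.* Here (3.9) gives $\|z_k\|_p\le C\|z_1\|$ for all $k$. Put $a_k=\mathbb E\|e_k\|^p$. From $\|e_k\|^2\le\|z_k\|\|Ae_k\|$ and Hölder's inequality,
$$a_k^{1+2/p}\le\|z_k\|_p^2\;\mathbb E\big[\|e_k\|^{p-2}\|Ae_k\|^2\big].$$
Thus (3.4) gives $a_{k+1}\le a_k(1-c\|z_1\|^{-2}a_k^{2/p})$. As long as $a_{k+1}>0$, this implies
$$a_{k+1}^{-2/p}\ge a_k^{-2/p}+c\|z_1\|^{-2}.$$
Hence $\|e_k\|_p\le Ck^{-1/2}\|z_1\|$.

*Step 3: a priori stopping.* Cutting the spectrum of $A^*A$ at $1/m$ gives a splitting with
$$\|e'\|\le m^{-\nu}\|w\|,\qquad\|Ae'\|\le m^{-\nu-1/2}\|w\|,\qquad\|z_1\|\le m^{1/2-\nu}\|w\|.\tag{3.10}$$
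The map $e_1\mapsto e_k$ is linear, and it is a contraction into $L^p$ by (3.4). Step 2 and the choice $m=k$ give $\|e_k\|_p\le Ck^{-\nu}\|w\|$. Adding (3.8) proves the first assertion.

*Step 4: the discrepancy principle.* Let $\delta\le1$ and use (3.10) with $m=\lceil\delta^{-2/(1+2\nu)}\rceil$. Constants may now depend on $\|w\|$. We have $\|e'\|\le C\delta\sqrt m$, $\|Ae'\|\le C\delta$ and $m\delta\ge1$, so the right side of (3.9) is at most $Cm\delta$.

On $\{k_*\le m\}$, the stopping rule gives
$$\|A^*z_{k_*}\|^2\le\|z_{k_*}\|\,\|Ae^\delta_{k_*}-Ae'\|\le C\delta\|z_{k_*}\|.$$
This event therefore contributes at most $C\delta\sqrt m$ to $\|e^\delta_{k_*}\|_p$. On its complement, Lemma 3.3 and Step 3 give
$$\mathbb E\big[\|e^\delta_{k_*}\|^p;\,k_*>m\big]\le\mathbb E\,U_p(e_m^\delta)\le C(\delta\sqrt m)^p.$$
Since $\delta\sqrt m\le C\delta^{2\nu/(1+2\nu)}$, the proof is complete. $\square$

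**Remark 3.1.** Let $\alpha=0$ and let the data be exact. If $n_x=1$, then $\|e_k\|\le\|e_1\|$ on every path. If $n_y=1$, then on every path
$$\|Ae_{k+1}\|^2\le\|Ae_k\|^2-c_0(2-c_0)\|D_{j_k}A^*Ae_k\|^2.$$
So Lemma A.2 applies to $s_k=c_0^2\|A^*Ae_k\|^2$ with a constant $Z$. Lemma A.3, with $z_k=e_k$ and $b=0$, then shows that $\sup_k\|e_k\|$ has moments of all orders.

### 3.4 Termination with decaying stepsizes

The idea is to bound the first $m$ steps on every path, and to use a moment of order comparable to $m^\alpha$ afterwards.

*Proof of Theorem 2.4(a).* Let $\theta=1-1/\tau$. For $k<k_*$,
$$\theta\|r_k^\delta\|\le\|Ae_k^\delta\|\le\sqrt{n_y}\,\|e_k^\delta\|.$$
Put $\rho_k=\|r_k^\delta\|/\|e_k^\delta\|\le C$ and $h_k=\|e_{k+1}^\delta\|^2/\|e_k^\delta\|^2-1$. Then $|h_k|\le C\mu_k\rho_k$. Hence, on every path,
$$\|e^\delta_{m\wedge k_*}\|^2\le B:=\|e_1\|^2\exp(Cm^{1-\alpha}).$$
If $k<k_*$ and $\mu_k\le\theta$, then (3.1) gives
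$$\mathbb E[h_k\mid\mathcal F_k]\le-\theta n^{-1}\mu_k\rho_k^2.\tag{3.11}$$
For $q\ge1$ and $2q|h|\le1$, we have $(1+h)^{2q}\le1+2qh+4q^2h^2$. So there is a constant $\kappa\in(0,\theta]$ such that $\mathbb E[(1+h_k)^{2q}\mid\mathcal F_k]\le1$ whenever $k<k_*$, $q\ge1$ and $q\mu_k\le\kappa$.

Take $m$ so large that $q:=\kappa/\mu_m\ge1$. Then $\|e^\delta_{k\wedge k_*}\|^{4q}$, $k\ge m$, is a supermartingale. For $Z=\sup_{k\ge m}\|e^\delta_{k\wedge k_*}\|^2$, this gives $\mathbb P(Z^q> sB^q)\le s^{-2}$, and so $\mathbb EZ^q\le2B^q$. By (3.11) and Lemma A.2,
$$\Big\|\sum_{m\le k<k_*}\mu_k\|r_k^\delta\|^2\Big\|_q\le CqB.$$
The sum is at least $c_0\delta^2(k_*^{1-\alpha}-m^{1-\alpha})$. Since $q=\kappa m^\alpha/c_0$, there is a constant $C_1$ such that
$$\|k_*^{1-\alpha}\|_q\le\exp(C_1m^{1-\alpha})\big(1+\|e_1\|^2\delta^{-2}\big).$$

For large $t$, choose $m=\lfloor(\ln t/(2C_1))^\gamma\rfloor$. Markov's inequality bounds the probability in the theorem by $t^{-q/2}$. Here $q\ge c(\ln t)^{\alpha\gamma}$ and $1+\alpha\gamma=\gamma$, which proves the claim. The remaining bounded range of $t$ is covered by enlarging $C$. $\square$

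## 4 Examples and lower bounds

### 4.1 Two nearly parallel equations

Razaviyayn et al. [18] observed that a bad pairing of equations and variables can cause divergence already in $\mathbb R^2$. We use a planar system for which the probability of growth under random pairing can be computed sharply.

Let $d_1,d_2$ be the standard basis of $\mathbb R^2$, and put $\mathbf u=(d_1+d_2)/\sqrt2$ and $\mathbf v=(d_1-d_2)/\sqrt2$. Let $V$ be the matrix with rows
$$a_s=\mathbf u+s\varepsilon\mathbf v,\qquad s=\pm1.$$
It is invertible, $L=1+\varepsilon^2$, and $V^*V\mathbf v=2\varepsilon^2\mathbf v$.

Label the blocks $j=1,2$ by $\zeta=1,-1$. Then $D_ja_s=\frac12(1+s\zeta\varepsilon)(\mathbf u+\zeta\mathbf v)$. For $e=u\mathbf u+v\mathbf v$, an exact-data step with $0<\mu\le c_0$ reads
$$u_+=u-h\rho,\qquad v_+=v-\zeta h\rho,\qquad\rho=u+s\varepsilon v,\qquad h=\frac{\mu(1+s\zeta\varepsilon)}{2(1+\varepsilon^2)}.\tag{4.1}$$
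We take $\varepsilon\le1/24$ so small that $\mu/3\le h\le1$ for all $\mu\le c_0$. Write $|e|=(u^2+v^2)^{1/2}$, and define the cone
$$\mathcal C=\{(u,v):\ v>0,\ |u|\le2\varepsilon v\}.$$

**Lemma 4.1.** *Let $(u,v)\in\mathcal C$. Every step (4.1) satisfies*
$$2\varepsilon v_+-|u_+|\ge\tfrac14\mu\varepsilon v,\qquad|e_+|\le(1+5\varepsilon)|e|.\tag{4.2}$$
*In particular, $\mathcal C$ is invariant. If $\mu=c_0$, $p>p_*$, and $\varepsilon$ is sufficiently small in terms of $p$ and $c_0$, then*
$$\mathbb E|e_+|^p\ge(1+\kappa)|e|^p,\qquad\kappa=\tfrac1{16}pc_0(pc_0-4)\varepsilon^2.\tag{4.3}$$

*Proof.* We have $|\rho|\le3\varepsilon v$, which gives the second bound in (4.2). Moreover,
$$|u_+|=|(1-h)u-hs\varepsilon v|\le(2-h)\varepsilon v,\qquad v_+\ge(1-3h\varepsilon)v.$$
Thus $2\varepsilon v_+-|u_+|\ge h\varepsilon v(1-6\varepsilon)\ge\mu\varepsilon v/4$.

Now let $\mu=c_0$. Uniformly on $\mathcal C$,
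$$t:=\frac{|e_+|^2}{|e|^2}-1=\frac{-2h\rho(u+\zeta v)+2h^2\rho^2}{|e|^2}=-\zeta c_0\frac{\rho}{|e|}\big(1+O(\varepsilon)\big).$$
In particular, $t=O(\varepsilon)$. For fixed $s$, the average over $\zeta$ is exactly
$$\mathbb E_\zeta t=-\frac{c_0(2-c_0)}{2(1+\varepsilon^2)}\frac{\rho^2}{|e|^2}.$$
Using $(1+t)^{p/2}=1+\frac p2t+\frac{p(p-2)}8t^2+O(|t|^3)$, we obtain
$$\mathbb E_\zeta(1+t)^{p/2}=1+\frac{pc_0}8\big(pc_0-4+O(\varepsilon)\big)\frac{\rho^2}{|e|^2}.$$
For small $\varepsilon$, the bracket is at least $(pc_0-4)/2$. Finally, $\mathbb E_s\rho^2=u^2+\varepsilon^2v^2\ge\varepsilon^2|e|^2$. $\square$

*Proof of sharpness in Theorem 2.1.* Fix $p>p_*$, and take $A=V$ and $e_1=\mathbf v$. Let $T$ be the first index with $|e_k|\ge t$. By Lemma 4.1,
$$1+\kappa\sum_{l<k}\mathbb E\big[|e_l|^p;\,l<T\big]\le\mathbb E|e_{k\wedge T}|^p\le(1+5\varepsilon)^pt^p.$$
The series therefore converges, so $\mathbb E[|e_k|^p;\,k<T]\to0$. Letting $k\to\infty$ in $1\le\mathbb E|e_{k\wedge T}|^p$ gives
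$$\mathbb P(T<\infty)\ge(1+5\varepsilon)^{-p}t^{-p}.$$
Now let $\varepsilon\to0$, and then $p\downarrow p_*$. $\square$

*Proof of Theorem 2.3(a).* Let $A=V\otimes\operatorname{diag}(1,\frac12,\frac13,\dots)$ on $\ell^2\times\ell^2$. This operator is compact and injective, with $L=1+\varepsilon^2$. It satisfies Assumption 2.1(ii), because $AD_j=(VD_jV^{-1}\otimes I)A$.

Take $e_1=\mathbf v\otimes(1,0,0,\dots)$. The exact-data errors follow (4.1), so (4.3) gives the first assertion. The second follows from convexity, since $e_k$ is the average of the errors for the data $y^\dagger\pm\xi$. $\square$

### 4.2 An ill-posed system that retains large errors

In the planar example, a large error has disappeared by the time the residual is small. We now couple this example weakly to infinitely many slowly damped directions. A large planar error leaves a trace in those directions, which is still present at termination.

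Let $X_1=\operatorname{span}(d_1)\oplus\ell^2$ and $X_2=\operatorname{span}(d_2)$. Fix a unit vector $f\in\ell^2$ and $0<\beta\le\varepsilon$, and put
$$b_s=a_s+\beta f,\qquad H=\{b_{1},b_{-1}\}^\perp.$$
The vector $d_2$ is not in $\operatorname{span}\{b_{1},b_{-1}\}=\operatorname{span}\{\mathbf u+\beta f,\mathbf v\}$, so its projection onto $H$ is nonzero. We can therefore choose an orthonormal basis $(\psi_m)_{m\ge1}$ of $H$ with
$$\langle d_2,\psi_m\rangle=c_\beta/m,\qquad c_\beta>0.\tag{4.4}$$
Define
$$K=\beta\sum_{m\ge1}2^{-m}\langle\cdot,\psi_m\rangle\psi_m,\qquad A_sx=\big(\langle x,b_s\rangle,\,Kx,\,0\big)\in Y_s=\mathbb R\times X\times\mathbb R.$$
Then $A$ is compact and injective, $L=1+\varepsilon^2+\beta^2$, and
$$A^*A\mathbf v=2\varepsilon^2\mathbf v,\qquad A^*A\psi_m=\sigma_m^2\psi_m,\qquad\sigma_m=\sqrt2\,\beta\,2^{-m}.$$

Take $e_1=\mathbf v$, and place noise of norm $\delta$ in the last coordinate of $Y_1$. This noise does not affect the iterates, so $e_k^\delta=e_k$ and
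$$k_*=\min\{k:\ \|Ae_k\|\le\delta'\},\qquad\delta'=\sqrt{\tau^2-1}\,\delta.$$
Choose $\delta_0$ so that $\delta'<\varepsilon/4$ for $\delta\le\delta_0$.

Write $e=u\mathbf u+v\mathbf v+z$ with $z\in\ell^2$, and keep the notation $|e|=(u^2+v^2)^{1/2}$. Define
$$\mathcal G=\{e:\ (u,v)\in\mathcal C,\ \ 1+\|z\|<2|e|\}.$$
This set contains $e_1$. On $\mathcal G$ we have $\|e\|\le3|e|\le6v$ and $v>1/4$, and hence $\|Ae\|\ge\sqrt2\,\varepsilon v>\delta'$. Thus the discrepancy principle never stops in $\mathcal G$.

Since $A_s^*A_s=\langle\cdot,b_s\rangle b_s+K^2$, a step for $A$ differs from the planar step (4.1), which leaves $z$ fixed, by a vector of norm at most $C\beta\mu\|e\|$. Here $C$ is an absolute constant. Take $\beta$ so small that this perturbation is at most $\mu\varepsilon v/12$ on $\mathcal G$.

If $su\ge0$, then $s\rho\ge\varepsilon v$. So (4.1) and (4.2) give the following facts for $e\in\mathcal G$.

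- **(P1)** Every step has $(u_+,v_+)\in\mathcal C$.
- **(P2)** If $su\ge0$ and $\zeta=-s$, then $v_+\ge(1+\mu\varepsilon/4)v$ and $\|z_+\|\le\|z\|+\mu\varepsilon v/12$.
- **(P3)** If $su\ge0$ and $\zeta=-1$, then $e_+-e$ is a multiple of $d_2$ of norm at least $\mu\varepsilon v/4$.

For $R\ge2$, let $T$ be the first index at which $e_k\notin\mathcal G$ or $|e_k|\ge R$. Each step multiplies the norm by at most $3$, so $\|e_{k\wedge T}\|\le9R$. Constants below may depend on the example, but not on $R$, $m$ or $N$.

**Lemma 4.2 (Large excursions).** *In each of the following cases there is an event $E\in\mathcal F_T$ on which $T<\infty$ and $e_T\in\mathcal G$, with the stated bounds.*

*(a) If $\alpha=0$, $p>p_*$, and first $\varepsilon$ and then $\beta$ are sufficiently small, independently of $R$, then $\mathbb P(E)\ge cR^{-p}$.*

*(b) If $0<\alpha<1$, then $T\le C(\ln R)^\gamma$ on $E$, and $\mathbb P(E)\ge\exp(-C(\ln R)^\gamma)$.*

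*Proof.* (a) Let
$$W(e)=|e|^p-2^{-p}(1+\|z\|)^p.$$
For $e\in\mathcal G$, the perturbation of the planar step changes $W(e_+)$ by at most $C_p\beta|e|^p$. For small $\beta$, (4.3) therefore gives
$$\mathbb EW(e_+)\ge W(e)+\tfrac\kappa2|e|^p\ge W(e)+2^{-p-1}\kappa.$$
Since $|W(e_{k\wedge T})|\le(10R)^p$, it follows that $\mathbb ET<\infty$ and $\mathbb EW(e_T)\ge W(e_1)\ge1/2$. By (P1), $W(e_T)\le0$ whenever $e_T\notin\mathcal G$. Hence $\mathbb P(e_T\in\mathcal G)\ge\frac12(10R)^{-p}$.

(b) Follow a path that makes the choice in (P2) at every step. The inequality $1+\|z_k\|\le v_k$ holds for $k=1$ and is preserved, so this path stays in $\mathcal G$. Along it,
$$v_k\ge\prod_{l<k}(1+\mu_l\varepsilon/4)\ge\exp\big(c(k^{1-\alpha}-1)\big).$$
Thus $T\le C(\ln R)^\gamma$ on this path. Let $E$ be the event that it is followed up to time $T$. Its probability is $4^{-(T-1)}$. $\square$

**Lemma 4.3 (Persistence).** *The index $k_*$ is almost surely finite. Condition on a history up to a time $l\le k_*$, and put $\lambda=|\langle e_l,\psi_m\rangle|$. Then, conditionally,*
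$$\mathbb E\|e_{k_*}\|\ge\lambda-C\sigma_m\|e_l\|^2/\delta'.\tag{4.5}$$
*If an integer $N\ge1$ satisfies $2N\sigma_m^2\|e_l\|\le\lambda$, and if $4\delta'\le\sigma_m\lambda$, then, conditionally,*
$$\mathbb P(k_*>N)\ge\frac{\lambda^2}{4\|e_l\|^2}.\tag{4.6}$$

*Proof.* By (3.1) for exact data, $\|e_k\|^2$ is a supermartingale and
$$\mathbb E\sum_{k\ge l}\mu_k\|Ae_k\|^2\le C\|e_l\|^2.$$
Since $\sum_k\mu_k=\infty$, this implies $k_*<\infty$ almost surely. The coefficient $g_k=\langle e_k,\psi_m\rangle$ satisfies
$$\mathbb E[g_{k+1}-g_k\mid\mathcal F_k]=-\frac{\mu_k\sigma_m^2}{4L}\,g_k,\qquad\sigma_m|g_k|\le\|Ae_k\|.$$
For $k<k_*$, the drift is at most $\sigma_m\mu_k\|Ae_k\|^2/\delta'$ in absolute value. Summing gives
$$|\mathbb Eg_{k\wedge k_*}|\ge\lambda-C\sigma_m\|e_l\|^2/\delta'.$$
The stopped sequence is bounded in $L^2$, so we may let $k\to\infty$. This proves (4.5).

The drift is also at most $\sigma_m^2\|e_k\|/2$ in absolute value. For $S=k_*\wedge(l+N)$, this gives
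$$|\mathbb Eg_S|\ge\lambda-\tfrac12N\sigma_m^2\|e_l\|\ge\tfrac34\lambda.$$
On $\{S=k_*\}$ we have $|g_S|\le\delta'/\sigma_m\le\lambda/4$. By the Cauchy–Schwarz inequality,
$$\tfrac12\lambda\le\mathbb E\big[|g_S|;\,S<k_*\big]\le\|e_l\|\,\mathbb P(k_*>l+N)^{1/2}.\qquad\square$$

*Proof of Theorems 2.3(b) and 2.4(b).* Fix $R$ and $m$. On the event $E$ of Lemma 4.2, we have $T<k_*$ and $v_T\ge R/2$. By (P3) and (4.4), with conditional probability at least $1/4$ the next step changes the coefficient of $\psi_m$ by at least $2\lambda_0$, where
$$\lambda_0=\frac{c_\beta\varepsilon\mu_TR}{16m}.$$
Let $l=T$ if $|\langle e_T,\psi_m\rangle|\ge\lambda_0$, and $l=T+1$ otherwise. This is a stopping time. On an event in $\mathcal F_l$ of probability at least $\mathbb P(E)/4$,
$$l\le k_*,\qquad\|e_l\|\le27R,\qquad\lambda=|\langle e_l,\psi_m\rangle|\ge c\mu_TR/m.$$
We apply Lemma 4.3 on this event, with three choices of $R$ and $m$.

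*Constant stepsize, error at termination.* Construct the example for an exponent $p'\in(p_*,p)$, so that $\mathbb P(E)\ge cR^{-p'}$. Take $m=\lceil2\log_2R\rceil$. The right side of (4.5) is at least $cR/\ln R-C/\delta'$. For fixed $\delta$ and all large $R$, Jensen's inequality gives
$$\mathbb E\|e_{k_*}\|^p\ge cR^{-p'}(R/\ln R)^p.$$
Letting $R\to\infty$ shows that this moment is infinite.

*Constant stepsize, stopping index.* In the same example, take
$$R=\sqrt N(\ln N)^3,\qquad m=\lceil\log_2(\sqrt N\ln N)\rceil.$$
Then $\lambda\ge cR/\ln N$, $N\sigma_m^2\le C(\ln N)^{-2}$ and $\sigma_m\lambda\ge c\ln N$. Both conditions for (4.6) hold for large $N$, uniformly in $\delta\le\delta_0$. Hence, for large $N$,
$$\mathbb P(k_*>N)\ge cN^{-p'/2}(\ln N)^{-3p'-2}\ge N^{-p/2}.$$
This also gives $\mathbb Ek_*^{p/2}=\infty$.

*Decaying stepsizes.* Take $R=N^2$ and $m=\lceil\log_2N\rceil$. By Lemma 4.2(b), $\mu_T\ge c(\ln N)^{-\alpha\gamma}$, and so $\lambda\ge cN^2(\ln N)^{-\gamma}$. Since $\sigma_m$ is comparable to $1/N$, both conditions for (4.6) again hold for large $N$, uniformly in $\delta\le\delta_0$. Thus
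$$\mathbb P(k_*>N)\ge c(\ln N)^{-2\gamma}\exp\big(-C(\ln N)^\gamma\big).$$
The prefactor is absorbed by enlarging $C$. $\square$

## Appendix A. Auxiliary estimates

The following inequalities are standard. We include short proofs of the forms used above.

**Lemma A.1 (Two-point inequality [2, 3]).** *For $p>2$, $a\ge0$ and $b>0$, inequality (3.2) holds strictly.*

*Proof.* The case $a=0$ is immediate. For $a>0$, let $M(b)=\frac12(|a+b|^p+|a-b|^p)$ and $F=M^{2/p}$. Jensen's inequality gives $M''\le p(p-1)M^{1-2/p}$, and $M'(b)>0$ for $b>0$. Hence, for $b>0$,
$$F''=\tfrac2pM^{2/p-1}M''-\tfrac2p\big(1-\tfrac2p\big)M^{2/p-2}(M')^2<2(p-1).$$
Integrate twice, using $F(0)=a^2$ and $F'(0)=0$. $\square$

**Lemma A.2 (Garsia [8]).** *Let $s_k\ge0$ be $\mathcal F_k$-measurable, and let $Z\ge0$ satisfy $\mathbb E[\sum_{l\ge k}s_l\mid\mathcal F_k]\le\mathbb E[Z\mid\mathcal F_k]$ for all $k$. Then $\|\sum_ks_k\|_q\le q\|Z\|_q$ for $q\ge1$.*

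*Proof.* The case $q=1$ is immediate. For $q>1$, put $S_k=\sum_{l\le k}s_l$. Then
$$S_N^q\le q\sum_{k\le N}S_k^{q-1}s_k=q\sum_{k\le N}\big(S_k^{q-1}-S_{k-1}^{q-1}\big)\sum_{l=k}^Ns_l.$$
Conditioning the $k$th term on $\mathcal F_k$ gives $\mathbb ES_N^q\le q\,\mathbb E[ZS_N^{q-1}]$. Since $\mathcal F_N$ is finite, $S_N$ is bounded. Apply Hölder's inequality and let $N\to\infty$. $\square$

**Lemma A.3.** *Let $(z_k)$ be an adapted sequence in a Hilbert space. Suppose that*
$$\|z_{k+1}-z_k\|^2\le s_k,\qquad\big\langle z_k,\mathbb E[z_{k+1}-z_k\mid\mathcal F_k]\big\rangle\le b\|z_k\|,$$
*where $s_k$ is $\mathcal F_k$-measurable and $b\ge0$ is constant. Then, for $p\ge2$,*
$$\Big\|\max_{k\le N}\|z_k\|\Big\|_p\le C_p\Big(\|z_1\|+Nb+\Big\|\sum_{k<N}s_k\Big\|_{p/2}^{1/2}\Big).$$

*Proof.* Let $Z=\max_{k\le N}\|z_k\|$ and $S=\sum_{k<N}s_k$. Expanding the square gives
$$\|z_{k+1}\|^2\le\|z_k\|^2+\chi_k+2b\|z_k\|+s_k,$$
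where the $\chi_k$ are real martingale differences with $|\chi_k|\le4\|z_k\|\sqrt{s_k}$. By the Burkholder–Davis–Gundy inequality [4], the maximal partial sum of the $\chi_k$ has $L^{p/2}$ norm at most $C_p\|(\sum_{k<N}\chi_k^2)^{1/2}\|_{p/2}$. Therefore
$$\|Z\|_p^2\le\|z_1\|^2+C_p\|Z\|_p\|S\|_{p/2}^{1/2}+2Nb\|Z\|_p+\|S\|_{p/2}.$$
Solving this quadratic inequality proves the claim. $\square$
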